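\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{A short proof of the representation theorem for bimonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas (2025) showed that a multivalued operator on a real normed space,
with nonempty graph, is bimonotone exactly when it agrees on its domain with a
skew symmetric linear operator, after one translates a point of its graph to
the origin and restricts its values to the span of the translated domain. We
prove this theorem in a few lines, by observing that the span of the resulting
graph is itself the graph of the required operator.
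\end{abstract}

\section{Introduction and preliminaries}

Throughout, $X$ is a real normed space with dual $X^{\ast}$, and $[S]$ stands
for the linear span of a set $S$. We write $\dom T$ and $\gph T$ for the domain
and the graph of an operator $T:X\rightrightarrows X^{\ast}$. Following Camacho,
C\'{a}novas, Mart\'{\i}nez-Legaz and Parra \cite{CCMP}, we call $T$ bimonotone
when $T$ and $-T$ are monotone, that is, when
\begin{equation}
\langle x^{\ast}-y^{\ast},x-y\rangle=0 \label{bimon}
\end{equation}
for any two pairs $(x,x^{\ast})$, $(y,y^{\ast})$ in its graph.

Single-valued bimonotone operators defined on all of $\mathbb{R}^{n}$ are affine
with skew symmetric linear part \cite[Prop.~3.1]{BHS}. Hadjisavvas
\cite[Theorem~1]{Had} found the corresponding description for multivalued
operators with an arbitrary nonempty domain in a normed space; it is
Theorem~\ref{main} below. His proof derives the identity (\ref{skew}) below on
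the graph of a reduced operator, and then builds a linear operator in stages.
It shows that the reduced operator is single-valued, extends it to finite linear
combinations, checks that the extension does not depend on the combination
chosen, and verifies skew symmetry through a double sum.

In this note we keep the identity and dispense with all these stages. We take
the span of the graph rather than of the domain. The identity passes to this
span, where it says both that the span is the graph of a linear operator and
that this operator is skew symmetric.

The ingredients are standard, and we claim only their use to shorten the proof.
Voisei and Z\u{a}linescu \cite[Prop.~13]{VZ} showed that a monotone double-cone
on which the duality product vanishes spans a subspace on which it still
vanishes. The fact that the value at $0$ of a monotone linear relation
annihilates its domain appears, for reflexive spaces, in Bauschke, Wang and Yao
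\cite[Prop.~2.2(i)]{BWY}. Our argument is related to both results but invokes
neither.

We use the notation of \cite{Had}. For a subspace $V$ of $X$, closed or not,
$V^{\ast}$ is its continuous dual. A linear operator $A:V\rightarrow V^{\ast}$
is skew symmetric if $\langle Ax,y\rangle+\langle Ay,x\rangle=0$ for all
$x,y\in V$; it need not be continuous. Given $(u,u^{\ast})\in\gph T$, we set
\[
T^{\prime}(x)=T(x+u)-u^{\ast}\quad(x\in X),\qquad V=[\dom T^{\prime}],
\]
and define the reduction $\hat{T}:V\rightrightarrows V^{\ast}$ of $T^{\prime}$ by
\[
\hat{T}(x)=\{x^{\ast}|_{V}:x^{\ast}\in T^{\prime}(x)\}.
\]
Note that $\dom\hat{T}=\dom T^{\prime}$ and $0\in\hat{T}(0)$.

\section{The main result}

\begin{theorem}[Hadjisavvas]
\label{main}Let $X$ be a real normed space, $T:X\rightrightarrows X^{\ast}$ and
$(u,u^{\ast})\in\gph T$, and define $T^{\prime}$, $V$, $\hat{T}$ as above. Then
$T$ is bimonotone if and only if some skew symmetric linear operator
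$A:V\rightarrow V^{\ast}$ satisfies $\hat{T}(x)=\{Ax\}$ for every
$x\in\dom T^{\prime}$.
\end{theorem}

\begin{proof}
Let $G=\gph\hat{T}$. The left side of (\ref{bimon}) is unchanged by translation
and, since $x-y\in V$, by restriction of the functionals to $V$. So $T$ is
bimonotone if and only if (\ref{bimon}) holds on $G$. If $A$ exists, it does
hold there, because $\langle A(x-y),x-y\rangle=0$.

Conversely, let (\ref{bimon}) hold on $G$. Taking $(y,y^{\ast})=(0,0)$ gives
$\langle x^{\ast},x\rangle=0$ on $G$, so expanding (\ref{bimon}) leaves
\begin{equation}
\langle x^{\ast},y\rangle+\langle y^{\ast},x\rangle=0. \label{skew}
\end{equation}
The left side is linear in each of the pairs $(x,x^{\ast})$ and $(y,y^{\ast})$,
so (\ref{skew}) holds for any two pairs in $[G]$. The first coordinates of $[G]$
fill $[\dom\hat{T}]=V$; thus $y$ in (\ref{skew}) ranges over all of $V$, and
$x=0$ forces $x^{\ast}=0$. The subspace $[G]$ therefore projects bijectively
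onto $V$, which means that it is the graph of a linear operator
$A:V\rightarrow V^{\ast}$. This operator is skew symmetric by (\ref{skew}), and
$\hat{T}(x)=\{Ax\}$ on $\dom T^{\prime}$ because $G\subseteq[G]$.
\end{proof}

\medskip
Remarks:

\begin{enumerate}
\item The operator $A$ is unique, since its values are prescribed on a set that
spans $V$. The proof identifies it: $\gph A=[\gph\hat{T}]$.

\item No basis, selection of $T$ or extension theorem is used, and the norm plays
no role. The same proof applies when $X$ is any real vector space, $X^{\ast}$ is
any vector space of linear functionals on $X$, and $V^{\ast}$ is the space of
their restrictions to $V$.
\end{enumerate}

If the affine hull $u+V$ of $\dom T$ is dense, the reduction loses no
information. This gives the following amended form of \cite[Corollary~2]{Had}.

\begin{corollary}
\label{dense}In the setting of Theorem~\ref{main}, assume that the affine hull of
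$\dom T$ is dense in $X$. Then $T$ is bimonotone if and only if some skew
symmetric linear operator $A:V\rightarrow X^{\ast}$ satisfies
$T(x)=\{A(x-u)+u^{\ast}\}$ for every $x\in\dom T$.
\end{corollary}

\begin{proof}
As $V$ is dense, restriction to $V$ is a linear bijection from $X^{\ast}$ onto
$V^{\ast}$. Under this identification $\gph\hat{T}=\gph T^{\prime}$, and
Theorem~\ref{main} is the assertion.
\end{proof}

\medskip
Density of the linear span $[\dom T]$, which is the hypothesis in
\cite[Corollary~2]{Had}, does not suffice. For $X=\mathbb{R}$ and
$\gph T=\{1\}\times\mathbb{R}$, the operator $T$ is bimonotone and
$[\dom T]=X$, yet $T$ is not single-valued. Theorem~\ref{main} is unaffected,
since it uses the span of the translated domain, which here is $\{0\}$.

\end{document}
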